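\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Vb}{\overline{V}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Ceiling Auctions: Bayesian Truthfulness, Pareto Optimality and\\
Ex Post Individual Rationality with Budgets in Convex Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truthful, individually rational and Pareto optimal auctions for budget-constrained bidders are known for polymatroid constraints, linear values and public budgets. For deterministic dominant-strategy auctions, dropping any one of these three restrictions leads to an impossibility theorem.

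We show that all three can be dropped at once if truthfulness is Bayesian, while every guarantee about the outcome still holds at every profile. Each bidder has a private budget and a private concave value for his quantity of one good. The quantities are constrained by any compact, convex, downward-closed set. For independent priors on finite type spaces we obtain a deterministic Bayesian incentive compatible auction whose outcome is always Pareto optimal, and in which each payment is nonnegative, at most the budget, and at most the value of what the bidder receives. A randomized version covers independent priors on compact type spaces, up to a null set of types. The last condition on payments, ex post individual rationality, is the main difficulty. We meet it by clipping marginal bids at a decreasing ceiling that does not depend on the reported valuation. The ceilings come from a fixed point, and we give no efficient algorithm for them.

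The remaining hypotheses are needed. With two goods, or with correlated types, a deterministic auction with these properties can fail to exist even for two bidders with public budgets.
\end{abstract}

\section{Introduction}

When bidders have hard budgets, an auction cannot maximize welfare and also be truthful and individually rational. The standard goal is then a \emph{Pareto optimal} outcome, after which the bidders and the seller have no profitable trade left. Dobzinski, Lavi and Nisan \cite{DLN} reached this goal for multi-unit auctions by adapting the clinching auction of Ausubel \cite{Ausubel}. Goel, Mirrokni and Paes Leme \cite{GMP} reached it for every polymatroid, and in particular for sponsored search with many keywords and many slots.

The same two papers show where deterministic dominant-strategy auctions stop. Budgets cannot be private \cite{DLN}. The feasible set cannot be an arbitrary polytope \cite{GMP}. Marginal values cannot be decreasing \cite{GMP}, although this is the setting for which clinching was invented. An advertising market has all three features.

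We ask whether these barriers come from the demands on the outcome or from the demand for dominant strategies. So we keep all the demands on the outcome, at every profile of types, and weaken only truthfulness, to Bayesian incentive compatibility.

The demand that makes this hard is \emph{ex post} individual rationality. The usual Bayesian devices for budgets are to scale a bidder's whole valuation down \cite{BBW} and to charge him the same amount whether he wins or loses \cite{LR,Maskin}. Pareto optimality, however, requires a bidder to pay his entire budget whenever shading has cost him some of the good. If his first units are shaded, he must sometimes pay his entire budget for nothing. A bid may therefore be shaded only beyond the point where the bidder's value reaches his budget. That point depends on the valuation he reports, which invites manipulation.

\head{Our Results and Techniques.}
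Call an auction \emph{desirable} if it is Bayesian incentive compatible and, at every profile, its outcome is Pareto optimal and bidder $i$ pays between $0$ and $\min\{B_i,V_i(x_i)\}$. Here $B_i$ is his budget and $V_i(x_i)$ is his value for the quantity he receives. Our main result, Theorem~\ref{thm:main}, is the following.

\begin{quote}
\emph{For every compact, convex, downward-closed environment and all independent priors on finite sets of concave valuations and private budgets, there is a deterministic desirable auction.}
\end{quote}

\noindent Theorem~\ref{thm:general} extends this to independent priors on compact type spaces, using randomization and discarding a null set of types.

The auction gives each bidder a decreasing \emph{ceiling} on marginal bids, which depends on his reported budget but not on his reported valuation. It maximizes the sum of the clipped valuations. Given the other reports, the ceiling acts as a cap on the bidder's quantity that his valuation cannot move. Charging him his expected externality then makes it optimal to report the valuation truthfully.

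The work lies in choosing the ceiling so that the expected externality can be collected in a way that respects individual rationality and Pareto optimality. One ceiling must do this for all concave valuations together. We start from the caps at which the externality equals the budget. We then move money between profiles of the other bidders, always from a profile where the cap has a higher quantity and a higher price to one where both are lower. This one-way flow gives both of the payment inequalities that we need. It also makes the caps increase with the budget, which is what allows budgets to be private.

We then show that one good and independence are both needed (Theorem~\ref{thm:negative}). If either is dropped, there is a market with two bidders, public budgets and finitely many types that has no deterministic desirable auction. In particular, our main theorem is not a special case of one for arbitrary valuations.

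Our auction needs the priors, and its existence rests on Brouwer's theorem. We do not know whether it can be computed in polynomial time, or whether randomization overcomes the two counterexamples.

\head{Applications to Sponsored Search.}
The AdWords polytope of \cite{GMP} is a polymatroid, up to scaling, when each advertiser has the same quality factor on all keywords. With keyword-dependent quality factors this fails in general. Our theorem allows arbitrary known click-through rates, diminishing returns to clicks and private budgets. An advertiser who is allocated no clicks pays nothing.

\head{Other Related Work.}
Clinching has been extended to matching constraints \cite{Fiat}, to more general limits on payments \cite{GMP14} and to two-sided markets \cite{HS}, in each case with linear values and polymatroid structure. Two results on Pareto optimality with private budgets are closest to ours. Bhattacharya et al.\ \cite{BCMX} use randomization, and Baisa \cite{Baisa18} uses iterated dominance. Both concern one divisible good with linear values. From \cite{BCMX} we take the idea of deterring an inflated budget report by a payment that the bidder cannot make.

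Bayesian work on budgets has mostly optimized revenue or welfare subject to incentive constraints \cite{LR,Maskin,PV}, in some cases with ex post individual rationality \cite{CMM,DDW}. That work does not aim at ex post Pareto optimality. Charging the expected externality goes back to Arrow \cite{Arrow} and to d'Aspremont and G\'erard-Varet \cite{AGV}. The rule that only a bidder who spends his budget may be shaded is familiar from pacing \cite{BBW,AK}. Our pooling of profiles resembles Myerson's ironing \cite{Myerson}, but it acts on the types of the opponents and in two coordinates.

\head{Impossibility results.}
Further impossibility theorems for dominant strategies cover non-additive multi-unit valuations \cite{LM}, heterogeneous goods \cite{DHS} and wealth effects \cite{Baisa20}. Like the proof in \cite{DHS}, our counterexamples end in a violation of weak monotonicity by a bidder whose budget is slack. The new step is to force this violation when incentive constraints hold only on average.

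\section{Auctions for Convex Environments}\label{sec:model}

There are $n$ bidders. An \emph{environment} is a nonempty, compact, convex, downward-closed set $P\subseteq[0,R]^n$ of feasible quantity vectors. A \emph{type} is a pair $(V,B)$. The valuation $V:[0,R]\to\R_+$ is continuous, concave and nondecreasing, with $V(0)=0$, and the budget $B$ is positive. A bidder who receives $x$ and pays $p$ has utility $V(x)-p$ if $p\le B$, and $-\infty$ otherwise.

Bidder $i$ has a type $t_i=(V_i,B_i)$ in a set $T_i$. Unless we say otherwise, $T_i$ is finite, all its types have positive probability, and the types of different bidders are independent. A bidder's own valuation and budget may be correlated. An auction maps each profile $t$ of reports to an allocation $x(t)\in P$ and payments $p(t)$. It is \emph{desirable} if it has the following properties.

\begin{itemize}
\item \emph{Ex post individual rationality and budget feasibility, without subsidies:} for all $t$ and $i$,
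\[0\le p_i(t)\le\min\{B_i,V_i(x_i(t))\}.\]
\item \emph{Ex post Pareto optimality:} at no profile is there an allocation in $P$, with real payments of at most $B_i$, that weakly raises every bidder's utility and the seller's revenue and strictly raises one of them. This is the notion used in \cite{GMP}.
\item \emph{Bayesian incentive compatibility:} if the others report truthfully, no type raises its expected utility by reporting another type in $T_i$. A report that leads with positive probability to a payment above the true budget has utility $-\infty$. All other reports are called \emph{affordable}.
\end{itemize}

We certify Pareto optimality by welfare weights, in the standard way.

\begin{lemma}\label{lem:po}
Let $x\in P$, $p\le B$ and $\lambda\in(0,1]^n$. Suppose that $x$ maximizes $\sum_i\lambda_iV_i(x_i)$ over $P$, and that $(1-\lambda_i)(B_i-p_i)=0$ for all $i$. Then $(x,p)$ is Pareto optimal.
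\end{lemma}
\begin{proof}
For any outcome $(\tilde x,\tilde p)$ with $\tilde p\le B$,
\[
\sum_i\lambda_i\bigl(V_i(\tilde x_i)-\tilde p_i\bigr)+\sum_i\tilde p_i
=\sum_i\lambda_iV_i(\tilde x_i)+\sum_i(1-\lambda_i)\tilde p_i .
\]
The outcome $(x,p)$ maximizes both sums on the right. A Pareto improvement would strictly increase the left side.
\end{proof}

\section{The Ceiling Auction}\label{sec:main}

We begin with an example. There are three units of a divisible good, and bidder 1 has budget $1$. Bidder 2 has an ample budget and two equally likely types, $H$ and $L$. Giving up $y$ units costs her
\begin{equation}\label{eq:example}
k_H(y)=y\qquad\text{or}\qquad k_L(y)=4\,(y-\tfrac32)^+ .
\end{equation}
Suppose that an eager bidder 1 may buy at this cost until his money runs out. He stops at quantity $1$ and marginal price $1$ against $H$, and at quantity $\frac74$ and marginal price $4$ against $L$. He thus takes more where the price is higher, and bidder 2 can exploit this. Her two types lose $2$ in total by reporting truthfully and only $\frac74$ by swapping reports, so no payments make both of them truthful.

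The remedy is to move part of bidder 1's budget from $L$ to $H$ until the two quantities agree. This happens at $\frac85$, where the costs $\frac85$ and $\frac25$ average to his budget. If he has a linear value $v\in(1,4)$, he now gets $\frac85$ against $H$ and $\frac32$ against $L$. His externalities are $\frac85$ and $0$, and we collect their average by charging $1$ against $H$ and $\frac35$ against $L$. Each charge is within his budget and his value, and he pays his whole budget exactly where he is held back. We now show that this can be arranged in general.

\head{Smooth markets.}
To avoid ties we first solve a perturbed problem. Fix a number $\Vb$ that is at least every budget and every value $V(R)$, and fix $\eps>0$. Extend each valuation as a constant beyond $R$, and replace it by
\[
V^\eps(y)=\frac1\eps\int_0^\eps\bigl(V(y+z)-V(z)\bigr)\,dz .
\]
This function is concave, nondecreasing and continuously differentiable on $[0,\infty)$. It vanishes at $0$, is at most $\Vb$, and tends to $V$ uniformly as $\eps\to0$. We drop the superscript until the proof of Proposition~\ref{prop:limit}. We also allow every $x\in\R^n_+$, at a cost
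\[
c(x)=\eps\|x\|^2+\operatorname{dist}(x,P)^2/\eps .
\]
The function $c$ is continuously differentiable and strictly convex. As $P$ is downward closed, the projection of $x\ge0$ onto $P$ is at most $x$ in each coordinate. Hence $\partial_ic(x)\ge2\eps x_i$.

A \emph{bid} is a continuous, concave, nondecreasing function $b:[0,\infty)\to[0,\Vb]$ with $b(0)=0$. Given the bids of the others, the \emph{externality curve} of bidder $i$ is
\[
k(y)=W(0)-W(y),\qquad W(y)=\max_{z\ge0}\Bigl\{\sum_{j\ne i}b_j(z_j)-c(y,z)\Bigr\},
\]
where $y$ is placed in coordinate $i$.

\begin{lemma}\label{lem:curve}
The curve $k$ is continuously differentiable, $k(0)=0$, and $k'$ is strictly increasing with $k'(y)\ge2\eps y$. Moreover $k(y)\le n\Vb+c(y,0)$, and $k(y)$ and $k'(y)$ are jointly continuous in $y$ and the bids (in the supremum norm). If $x$ maximizes $\sum_jb_j(x_j)-c(x)$, then $x_i$ maximizes $b_i-k$ and $k'(x_i)=\partial_ic(x)$.
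\end{lemma}
\begin{proof}
The maximizer $z(y)$ is unique by strict concavity, and it is bounded for bounded $y$. It is therefore continuous in $y$ and the bids. Danskin's envelope theorem gives $k'(y)=\partial_ic(y,z(y))$. Since $c(y,z)-\eps y^2$ is jointly convex, $k(y)-\eps y^2$ is convex. The upper bound follows from $W(0)\le n\Vb$ and $W(y)\ge-c(y,0)$. For the last claim, maximize over the other coordinates first; this gives $x_{-i}=z(x_i)$.
\end{proof}

\head{Balanced caps.}
Consider one bidder. Call a profile $\om\in\Omega=T_{-i}$ of the others a \emph{state}, and let $\mu(\om)>0$ be its probability. For now, suppose that each state comes with a curve $k_\om$ as in Lemma~\ref{lem:curve}. Expectations are over $\om$, and we often omit this subscript. For points in the plane, $a\ge\tilde a$ means weakly larger in both coordinates, and $a\gg\tilde a$ means strictly larger in both.

\begin{defn}[balanced caps]\label{def:balanced}
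Given $Y\in(0,\infty)^\Omega$, put $\pi_\om=k_\om'(Y_\om)$ and $a_\om=(Y_\om,\pi_\om)$. The caps $Y$ are \emph{balanced for budget $B$} if there is a flow $f:\Omega^2\to\R_+$ such that:
\begin{enumerate}
\item[(B1)] no two states have $a_\om\gg a_\sigma$;
\item[(B2)] $f(\om,\sigma)>0$ only if $a_\om\ge a_\sigma$;
\item[(B3)] $\mu(\om)\bigl(k_\om(Y_\om)-B\bigr)=\sum_\sigma\bigl(f(\sigma,\om)-f(\om,\sigma)\bigr)$ for every $\om$.
\end{enumerate}
\end{defn}

Call $S\subseteq\Omega$ a \emph{lower set} if $\om\in S$ and $a_\sigma\le a_\om$ imply $\sigma\in S$. Define \emph{upper sets} symmetrically. By (B2), no flow leaves a lower set and none enters an upper set. Summing (B3) gives
\begin{equation}\label{eq:flow}
\E[(k(Y)-B)\one_S]\ge0\ \text{ for lower sets},\qquad
\E[(k(Y)-B)\one_S]\le0\ \text{ for upper sets}.
\end{equation}
In particular $\E\,k(Y)=B$.

\begin{lemma}\label{lem:caps}
Let $Y$ be balanced for $B$.
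\begin{enumerate}
\item[(a)] $\pi_\om Y_\om\ge B$ in every state.
\item[(b)] If $\tilde Y$ is balanced for $\tilde B\ge B$, with the same curves, then $\tilde Y_\om\ge Y_\om$ in every state.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $\{\sigma:a_\sigma\le a_\om\}$ is a lower set, so by (\ref{eq:flow}) it contains a state with $k_\sigma(Y_\sigma)\ge B$. By convexity, $\pi_\om Y_\om\ge\pi_\sigma Y_\sigma\ge k_\sigma(Y_\sigma)\ge B$.

(b) Let $S=\{\om:Y_\om>\tilde Y_\om\}$. Since each $k'_\om$ is strictly increasing, $a_\om\gg\tilde a_\om$ on $S$ and $a_\om\le\tilde a_\om$ off $S$. Take $\om\in S$ and $\sigma\notin S$. If $a_\sigma\ge a_\om$, then $\tilde a_\sigma\ge a_\sigma\ge a_\om\gg\tilde a_\om$, contrary to (B1) for $\tilde Y$. If $\tilde a_\sigma\le\tilde a_\om$, then $a_\om\gg\tilde a_\om\ge\tilde a_\sigma\ge a_\sigma$, contrary to (B1) for $Y$. So $S$ is an upper set for $Y$ and a lower set for $\tilde Y$. By (\ref{eq:flow}),
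\[
\E[k(Y)\one_S]\le B\mu(S)\le\tilde B\mu(S)\le\E[k(\tilde Y)\one_S].
\]
But $k(Y)>k(\tilde Y)$ on $S$, so $S$ is empty.
\end{proof}

\head{Ceilings and payments.}
Condition (B1) says that the points $a_\om$ lie on one descending staircase. This staircase is the ceiling.

\begin{defn}[ceiling]\label{def:ceiling}
The \emph{ceiling} of the points $(Y_\om,\pi_\om)$ is $\theta(y)=\max\{\pi_\om:Y_\om>y\}$, where the maximum of the empty set is $0$. The \emph{clipped bid} of a valuation $V$ is
\[b(y)=\int_0^y\min\{V'(z),\theta(z)\}\,dz.\]
\end{defn}

Both $V'$ and $\theta$ are nonnegative and nonincreasing, so $b$ is a bid. Now fix caps $Y$ that are balanced for $B$, and any smooth valuation $V$. Let $Z_\om$ be the maximizer of $V-k_\om$, and put
\[
x_\om=\min\{Z_\om,Y_\om\},\qquad
A=\{\om:Z_\om>Y_\om\}=\{\om:V'(Y_\om)>\pi_\om\}.
\]
Thus $x_\om$ maximizes $V-k_\om$ on $[0,Y_\om]$. We say that the report $(V,B)$ is \emph{capped} in the states of $A$. Put $\lambda_\om=\pi_\om/V'(Y_\om)$ for $\om\in A$, and $\lambda_\om=1$ otherwise.

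\begin{lemma}\label{lem:quantity}
In every state, $x_\om$ is the unique maximizer of $b-k_\om$, and it also maximizes $\lambda_\om V-k_\om$. For $\om\in A$ we have $V(x_\om)>B$ and $B/\Vb\le\lambda_\om<1$.
\end{lemma}
\begin{proof}
For $y<Y_\om$ we have $\theta(y)\ge\pi_\om>k_\om'(y)$, so $\min\{V',\theta\}-k'_\om$ has the sign of $V'-k'_\om$ at $y$. For $y>Y_\om$, condition (B1) gives $\theta(y)\le\pi_\om<k'_\om(y)$. So $b-k_\om$ increases strictly up to $x_\om$ and decreases strictly afterwards.

The second claim is the definition of $Z_\om$ if $\om\notin A$, and the first-order condition at $Y_\om$ if $\om\in A$. In the latter case, concavity and Lemma~\ref{lem:caps}(a) give $V(Y_\om)\ge Y_\om V'(Y_\om)>Y_\om\pi_\om\ge B$. They also give $\lambda_\om\ge\pi_\om Y_\om/V(Y_\om)\ge B/\Vb$.
\end{proof}

The next lemma is the heart of the construction. Pareto optimality asks for the whole budget in the capped states, and individual rationality limits the payment in all states. The expected externality lies between these two bounds, whatever the valuation.

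\begin{lemma}\label{lem:window}
$B\mu(A)\le\E\,k(x)\le\E\min\{B,V(x)\}$.
\end{lemma}
\begin{proof}
The set $A$ is a lower set. Indeed, if $\om\in A$ and $a_\sigma\le a_\om$, then $V'(Y_\sigma)\ge V'(Y_\om)>\pi_\om\ge\pi_\sigma$. Hence $\E\,k(x)\ge\E[k(Y)\one_A]\ge B\mu(A)$ by (\ref{eq:flow}).

For the other bound, consider the upper set $S=\{\om:V(Y_\om)\ge B\}$. Off $S$ we have $V(x)<B$, so $\min\{B,V(x)\}-k(x)=V(x)-k(x)\ge0$. On $S$ we have both
\[
B-k(x)\ge B-k(Y)\qquad\text{and}\qquad V(x)-k(x)\ge V(Y)-k(Y)\ge B-k(Y).
\]
Therefore $\E[\min\{B,V(x)\}-k(x)]\ge\E[(B-k(Y))\one_S]$, which is nonnegative by (\ref{eq:flow}).
\end{proof}

By Lemmas~\ref{lem:quantity} and~\ref{lem:window}, there is a vector $p\in\R^\Omega$ with
\begin{equation}\label{eq:pay}
B\one_A(\om)\le p_\om\le\min\{B,V(x_\om)\}\ \text{ for all }\om,\qquad \E\,p=\E\,k(x).
\end{equation}
These vectors form a compact set. The \emph{payment vector} of the report $(V,B)$ is one of them that maximizes $\max_\om p_\om$. This choice serves only to deter inflated budgets. Algorithm~\ref{alg} summarizes the auction.

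\begin{algorithm}[h]
\caption{Ceiling auction in a smooth market}\label{alg}
\textbf{Fixed in advance:} a ceiling $\theta_{i,B}$ for each bidder $i$ and each budget $B$ occurring in $T_i$.\\
\textbf{Input:} reports $t_i=(V_i,B_i)$.\\
1. Clip $V_i$ at $\theta_{i,B_i}$ to obtain the bid $b_i$.\\
2. Choose the $x\ge0$ that maximizes $\sum_ib_i(x_i)-c(x)$.\\
3. Charge bidder $i$ the entry, at state $t_{-i}$, of the payment vector of $t_i$.
\end{algorithm}

\head{Incentives.}
Suppose that every budget of the bidder has balanced caps, for the same curves. Let $(x,p)$ be the quantities and payments of the report $t=(V,B)$, and $(\tilde x,\tilde p)$ those of $\tilde t=(\tilde V,\tilde B)$. Define
\[
\operatorname{gain}(t,\tilde t)=\E[V(\tilde x)-\tilde p]-\E[V(x)-p].
\]
We bound the gain by quantities that behave well under limits. The second term of the minimum below is the one used for finite type spaces. The other three are used in Appendix~\ref{app}.

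\begin{lemma}\label{lem:ic}
For all $t$ and $\tilde t$,
\begin{equation}\label{eq:gain}
\operatorname{gain}(t,\tilde t)\le\frac{\Vb}{B}\,
\min\Bigl\{(\tilde B-B)^+,\ \ (\max_\om\tilde p_\om-B)^+,\ \ \E\,\tilde p,\ \ \E\,(\tilde V(\tilde x)-B)^+\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y$ and $\tilde Y$ be the caps for $B$ and $\tilde B$. Put
\[
\hat x=\min\{\tilde x,Y\},\qquad D=\{\om:\tilde x_\om>Y_\om\},\qquad \Delta=\E[k(\tilde x)-k(\hat x)]\ge0 .
\]
Expected payments equal expected externalities, and $x$ maximizes $V-k$ on $[0,Y]$ in each state. Hence
\[
\operatorname{gain}(t,\tilde t)\le\E[V(\tilde x)-k(\tilde x)]-\E[V(\hat x)-k(\hat x)]\le\E[V(\tilde x)-V(\hat x)].
\]
Off $D$ we have $\tilde x=\hat x$. On $D$, Lemma~\ref{lem:caps}(a) gives
\[
V(\tilde x)-V(Y)\le\frac{V(Y)}{Y}(\tilde x-Y)\le\frac{\Vb}{B}\,\pi\,(\tilde x-Y)\le\frac{\Vb}{B}\bigl(k(\tilde x)-k(Y)\bigr).
\]
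So the gain is at most $(\Vb/B)\Delta$, and it remains to bound $\Delta$ by each of the four terms.

We may assume that $\Delta>0$. By Lemma~\ref{lem:caps}(b), this forces $\tilde B>B$ and $\tilde Y\ge Y$. Then $\hat x$ is the quantity vector of the report $(\tilde V,B)$, and that report is capped on $D$. Clearly $\Delta\le\E[k(\tilde Y)-k(Y)]=\tilde B-B$ and $\Delta\le\E\,k(\tilde x)=\E\,\tilde p$. On $D$ we have $\tilde V(\tilde x)-k(\tilde x)\ge\tilde V(Y)-k(Y)$, and $\tilde V(Y)>B$ by Lemma~\ref{lem:quantity}. Thus
\begin{equation}\label{eq:D}
k(\tilde x)-k(Y)\le\tilde V(\tilde x)-B\qquad\text{on }D,
\end{equation}
which gives the fourth bound.

Finally we show that $\max_\om\tilde p_\om\ge B+\Delta$. If $\tilde t$ is capped in some state, it pays $\tilde B\ge B+\Delta$ there. Otherwise, the lower bounds in (\ref{eq:pay}) for $\tilde t$ are all zero. Choose $\sigma\in D$ with $k_\sigma(\tilde x_\sigma)-k_\sigma(Y_\sigma)\ge\Delta$. By (\ref{eq:D}), $B+\Delta\le\min\{\tilde B,\tilde V(\tilde x_\sigma)\}$. Lemma~\ref{lem:window}, applied to $(\tilde V,B)$, gives
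\[
\E\,k(\tilde x)=\E\,k(\hat x)+\Delta\ge\mu(\sigma)(B+\Delta).
\]
So we may start from the vector that is $B+\Delta$ at $\sigma$ and zero elsewhere, and raise its entries until it satisfies (\ref{eq:pay}) for $\tilde t$. The payment vector $\tilde p$ has a largest entry at least as large as this one has.
\end{proof}

\head{Consistent ceilings.}
The curves of each bidder are determined by the ceilings of the others, so all the ceilings must be found together.

\begin{lemma}\label{lem:fixed}
There are ceilings $\theta_{i,B}$ with the following property. Let $k_{i,\om}$ be the externality curve of bidder $i$ against the clipped bids of the types in $\om\in T_{-i}$. Then each $\theta_{i,B}$ is the ceiling of caps that are balanced for $B$ with respect to the curves $(k_{i,\om})_\om$.
\end{lemma}
\begin{proof}
For each pair $(i,B)$, take variables $Y_\om\in[0,M]$, $\pi_\om\in[0,M']$ and $f(\om,\sigma)\in[0,K]$, for $\om,\sigma\in T_{-i}$. Here $K=\Vb+1$, and $M$ and $M'$ are chosen below.

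Any values of the variables define ceilings and clipped bids by Definition~\ref{def:ceiling}. The bids are continuous in the variables, because changing them moves a bid by at most $M\max_\om|\Delta\pi_\om|+M'\sum_\om|\Delta Y_\om|$ in the supremum norm. The bids in turn define the curves $k_{i,\om}$. For each $(i,B)$, write $k_\om=k_{i,\om}$ and put
\[
N(\om)=\sum_\sigma\bigl(f(\sigma,\om)-f(\om,\sigma)\bigr),\qquad
g(\om,\sigma)=\min\{Y_\om-Y_\sigma,\ \pi_\om-\pi_\sigma\}.
\]
Define new values by
\begin{gather*}
k_\om(Y^{\rm new}_\om)=\bigl(B+N(\om)/\mu(\om)\bigr)^+,\qquad
\pi^{\rm new}_\om=k_\om'(Y^{\rm new}_\om),\\
f^{\rm new}(\om,\sigma)=\min\bigl\{K,\ (f(\om,\sigma)+g(\om,\sigma))^+\bigr\}.
\end{gather*}
By Lemma~\ref{lem:curve}, each $k_\om$ is an increasing bijection of $[0,\infty)$, and this map is well defined and continuous. Since $k_\om(y)\ge\eps y^2$, we have $Y^{\rm new}_\om\le M$ provided that $\eps M^2\ge\Vb+K|T_{-i}|/\mu(\om)$ for all $i$ and $\om$. By convexity, $\pi_\om^{\rm new}\le k_\om(M+1)$. Lemma~\ref{lem:curve} bounds this by a constant that does not depend on the bids, and we take that constant as $M'$. Brouwer's theorem now gives a fixed point.

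At a fixed point, $f(\om,\sigma)>0$ implies $g(\om,\sigma)\ge0$, which is (B2). Also, $g(\om,\sigma)>0$ implies $f(\om,\sigma)=K$.

Suppose that $S=\{\om:Y_\om=0\}$ is nonempty. No flow leaves $S$, so some $\om\in S$ has $N(\om)\ge0$. Then $k_\om(Y_\om)\ge B>0$, a contradiction. So all caps are positive, the positive part in the equation for $Y$ has no effect, and (B3) holds.

Suppose finally that $a_\om\gg a_\sigma$. The upper set $S=\{\tau:a_\tau\ge a_\om\}$ contains $\om$ but not $\sigma$. No flow enters it, and at least $f(\om,\sigma)=K$ leaves it. Summing (B3) over $S$ gives $-B\le\E[(k(Y)-B)\one_S]\le-K$, which is false. So (B1) holds.
\end{proof}

\head{Removing the smoothing.}
We now return to the environment $P$ and the original valuations.

\begin{prop}\label{prop:limit}
For independent priors on finite type spaces, there are $x(t)\in P$, payments $p(t)$ and weights $\lambda(t)$ such that:
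\begin{enumerate}
\item[(a)] $B_i/\Vb\le\lambda_i(t)\le1$, and $x(t)$ maximizes $\sum_i\lambda_i(t)V_i(x_i)$ over $P$;
\item[(b)] $0\le p_i(t)\le\min\{B_i,V_i(x_i(t))\}$ and $(1-\lambda_i(t))(B_i-p_i(t))=0$;
\item[(c)] inequality (\ref{eq:gain}) holds for every bidder and every pair of his types.
\end{enumerate}
\end{prop}
\begin{proof}
For each $\eps$, run Algorithm~\ref{alg} with the ceilings of Lemma~\ref{lem:fixed}, and call the result $x^\eps(t),p^\eps(t)$. By Lemmas~\ref{lem:curve} and~\ref{lem:quantity}, $x_i^\eps(t)$ is the quantity $x_\om$ of the report $t_i$ in state $\om=t_{-i}$. Let $\lambda^\eps_i(t)$ be the corresponding weight $\lambda_\om$. For the valuations $V^\eps$, part (b) holds by (\ref{eq:pay}), part (c) by Lemma~\ref{lem:ic}, and the bounds on the weights by Lemma~\ref{lem:quantity}.

Fix $t$. The quantity $x_i^\eps$ maximizes $\lambda_i^\eps V_i^\eps-k_{i,t_{-i}}$, and $k'_{i,t_{-i}}(x^\eps_i)=\partial_ic(x^\eps)$. So $x^\eps$ satisfies the first-order conditions for maximizing the differentiable concave function $\sum_i\lambda^\eps_iV^\eps_i(x_i)-c(x)$ over $\R^n_+$, and it is a maximizer. Comparing it with $0$ and with any $z\in P$ gives
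\[
\operatorname{dist}(x^\eps,P)^2\le\eps n\Vb,\qquad
\sum_i\lambda_i^\eps V_i^\eps(x_i^\eps)\ge\sum_i\lambda_i^\eps V_i^\eps(z_i)-\eps\|z\|^2 .
\]
There are finitely many profiles, so $x^\eps,p^\eps,\lambda^\eps$ converge at all of them along some sequence $\eps\to0$. The last display shows that the limit allocation lies in $P$ and satisfies (a). Parts (b) and (c) pass to the limit because $V^\eps\to V$ uniformly.
\end{proof}

Parts (a) and (b) give Pareto optimality by Lemma~\ref{lem:po}. For an affordable report, the second term of the minimum in (\ref{eq:gain}) is zero, so such a report gains nothing. We have proved our main result.

\begin{theorem}\label{thm:main}
Let $P$ be compact, convex and downward closed. Let the bidders have concave valuations and private budgets, with independent priors on finite type spaces. Then there is a deterministic desirable auction.
\end{theorem}

\head{Extensions.}
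Finiteness can be removed at the price of randomization. Give valuations the supremum norm. The following is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:general}
Let $P$ be as above, and let the types be independent, with Borel priors on compact sets $T_i$ of types. Then there is a randomized auction all of whose realized outcomes are Pareto optimal and satisfy $0\le p_i\le\min\{B_i,V_i(x_i)\}$, and which is Bayesian incentive compatible on type sets $T_i'\subseteq T_i$ of probability one.
\end{theorem}

The allocation rule of Theorem~\ref{thm:main} has a further property. Suppose that we charged $k_\om(x_\om)$ in place of $p_\om$ and did not enforce budgets. Expected payments would be unchanged, and in no state would a bidder gain by misreporting his valuation or understating his budget. These charges lie in $[0,\Vb]$, so the property survives the limit. The averaging in Bayesian incentive compatibility is thus used to move payments between states, while the allocation is implementable state by state for any given budgets.

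\section{AdWords with Quality Factors and Other Applications}

Each of the following satisfies the hypotheses of Theorem~\ref{thm:main}, for independent priors on finite type spaces, and lies outside the scope of the clinching auction of \cite{GMP}.

\begin{itemize}
\item \emph{Multi-unit auctions with decreasing marginals.} Take $P=\{x\ge0:\sum_ix_i\le s\}$. This is the setting of Ausubel \cite{Ausubel} with budgets, for a divisible good. No deterministic dominant-strategy auction exists here, even with public budgets \cite{GMP}.

\item \emph{AdWords with arbitrary click-through rates.} Let advertiser $i$ receive a known number $\alpha^k_{j,i}\ge0$ of clicks from slot $j$ of keyword $k$. Each assignment of advertisers to slots gives a vector of clicks. Let $P$ be the downward closure of the convex hull of these vectors. As in \cite{GMP}, queries are numerous, so convex combinations are realized by splitting them. The rates need not have product form, and the assignments may be subject to further rules, such as keeping two rivals off the same page.

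\item \emph{Single-minded bidders.} Let $P$ be the convex hull of any downward-closed family of sets of bidders who can be served together. Here $x_i$ is the share of time during which bidder $i$ is served. Examples are bandwidth along fixed routes and spectrum with interference constraints. Bidders may be complements.
\end{itemize}

\section{Limitations of Bayesian Auctions with Budgets}\label{sec:negative}

The proof of Theorem~\ref{thm:main} uses one good per bidder to order the states, and it uses independence so that all types of a bidder weigh the states alike. Neither can be dropped. The definitions of Section~\ref{sec:model} carry over to several goods. They also carry over to correlated types, with expectations conditional on the true type.

\begin{theorem}\label{thm:negative}
In each of the following classes there is a market with two bidders, public budgets, finite type spaces and a prior of full support that has no deterministic desirable auction.
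\begin{enumerate}
\item One divisible good, concave valuations and correlated types.
\item Two divisible goods, additively separable concave valuations and independent types.
\end{enumerate}
\end{theorem}

Both markets extend the example of Section~\ref{sec:main}. There we moved money from state $L$ to state $H$. We first show that some such transfer is unavoidable, and then add rare types that forbid it.

\subsection{The common part of the two markets}

Let $\delta>0$ be small. The constants in $O(\delta)$ do not depend on the auction. There are three units of the first good. Bidder 2 has type $\om\in\{H,L\}$ and values $z$ units of it at $k_\om(3)-k_\om(3-z)$, with $k_\om$ as in (\ref{eq:example}). Her budget exceeds her value for the whole supply. In the second market there is another good, which she values linearly at a positive rate of at most $2/\delta$.

Bidder 1 has budget $1$. He has three \emph{basic types}, which value only the first good, linearly, at the rates $\delta$, $1+\delta$ and $4+\delta$. Given a basic type, $H$ and $L$ are equally likely. He also has at most three other types, described later. Each type except $4+\delta$ has probability $\delta^2$.

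Fix a deterministic desirable auction. Let $y_\om(v)$ and $p_\om(v)$ be bidder 1's quantity of the first good and his payment when he reports the linear type $v$ and bidder 2 reports $\om$.

\begin{fact}\label{fact:trade}
For a linear type $v>0$, bidder 2 receives everything that bidder 1 does not, including all of the second good. Moreover:
\begin{itemize}
\item $y_H(v)=0$ if $v<1$; and if $v>1$, then $y_H(v)=3$ or $p_H(v)=1$;
\item $y_L(v)\ge\frac32$, with equality if $v<4$; and if $v>4$, then $y_L(v)=3$ or $p_L(v)=1$.
\end{itemize}
\end{fact}
\begin{proof}
If any claim fails, a small amount of a good can be moved to a bidder whose marginal value for it is higher than its holder's. Either the holder's marginal value is zero, or the recipient has budget left to compensate the holder. This contradicts Pareto optimality.
\end{proof}

\begin{lemma}\label{lem:core}
Fix a constant $C$. For small enough $\delta$, it is impossible that $y_H(v)\le1+C\delta$ for both $v=1+\delta$ and $v=4+\delta$.
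\end{lemma}
\begin{proof}
Suppose that both bounds hold. We add bidder 1's utilities over the two states.

Type $\delta$ receives $\frac32$ in $L$ and nothing in $H$, and pays at most $\frac32\delta$ in total. Type $1+\delta$ receives $\frac32$ in $L$. In $H$ he pays $1$ by Fact~\ref{fact:trade}, so individual rationality gives $y_H(1+\delta)=1\pm O(\delta)$. His total utility is thus $\frac32-p_L(1+\delta)\pm O(\delta)$. Reporting $\delta$ would give him at least $\frac32$, so $p_L(1+\delta)=O(\delta)$.

Now write $y_H$ and $y_L$ for the quantities of type $4+\delta$. Reporting $1+\delta$ would give him at least $4\cdot\frac52-1-O(\delta)$. Either $y_L=3$, or he pays $1$ in both states. In both cases,
\[
y_H+y_L\ge\tfrac{11}4-O(\delta).
\]
Let $d=k_L-k_H$. We have $y_H<\frac32\le y_L$, so $d(y_H)=-y_H$ and $d(y_L)=3y_L-6$. Therefore
\[
d(y_L)-d(y_H)\ge\tfrac94-2y_H-O(\delta)\ge\tfrac14-O(\delta).
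\]
On the other hand, both types of bidder 2 assign probability $1-O(\delta^2)$ to type $4+\delta$, and her values and payments are $O(1/\delta)$. Adding her two incentive constraints gives
\[
k_L(y_L)+k_H(y_H)\le k_L(y_H)+k_H(y_L)+O(\delta).
\]
That is, $d(y_L)-d(y_H)\le O(\delta)$, a contradiction.
\end{proof}

\subsection{Proof of the impossibility theorem}

\head{Correlated types.}
Add a linear type $1-\delta$, given which $H$ has probability $1-\delta$. By Fact~\ref{fact:trade} this type receives nothing in $H$, so its expected utility is $O(\delta)$. Reporting $v$ would give it at least $y_H(v)-1-O(\delta)$. Hence $y_H(v)\le1+O(\delta)$ for every $v$, contrary to Lemma~\ref{lem:core}.

\head{Two goods.}
Now the types are independent. Let $\rho=1/\delta$. There are two units of the second good, and bidder 2 values it at rate $1$ in $H$ and at rate $2\rho$ in $L$. Add three types of bidder 1:
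\begin{itemize}
\item $t^1$ values only the second good, at rate $1-\delta$;
\item $t^2$ values only the second good, at rate $\rho$;
\item $t^3$ values the second good at rate $\rho$, and $y$ units of the first at $(\rho-1)\min\{y,\frac32\}$.
\end{itemize}
Let $q(t)$ be the amount of the second good that type $t$ receives, summed over the two states. Utilities are also summed over the states.

By Pareto optimality, $t^1$ receives none of the second good, so its utility is $0$. Likewise $t^2$ receives none of it in $L$. By individual rationality $t^2$ pays nothing there, and so pays at most $1$ in total. The constraint that $t^1$ does not report $t^2$ gives $q(t^2)\le1+O(\delta)$. The constraint that $t^2$ does not report $t^3$ gives $\rho\,q(t^3)-2\le\rho\,q(t^2)$. Hence $q(t^3)\le1+O(\delta)<2$.

It follows that $t^3$ holds none of the first good in $H$. Otherwise he could exchange a little of it for the same amount of the second good, which helps him and does not hurt bidder 2. So the utility of $t^3$ is at most $\frac32(\rho-1)+\rho(1+O(\delta))$. By Fact~\ref{fact:trade}, reporting a basic type $v$ would give him at least
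\[
(\rho-1)\bigl(\tfrac32+\min\{y_H(v),\tfrac32\}\bigr)-2 .
\]
Comparing the two and dividing by $\rho-1$ gives $y_H(v)\le1+O(\delta)$. This again contradicts Lemma~\ref{lem:core}, and completes the proof of Theorem~\ref{thm:negative}. \qed

\appendix
\section{Priors on Compact Type Spaces}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By compactness, budgets are bounded away from zero, and one constant $\Vb$ bounds all values and budgets. Let $\Gamma$ be the set of tuples $(t,x,p,\lambda)$ with $x\in P$ that satisfy parts (a) and (b) of Proposition~\ref{prop:limit}. This set is compact. By Lemma~\ref{lem:po}, every outcome in it has the required ex post properties.

\emph{The auction.} Choose finitely supported priors $\mu_i^m$ on $T_i$ that converge weakly to the given priors $\mu_i$. Apply Proposition~\ref{prop:limit} to them, and let $\nu^m$ be the resulting law of $(t,x,p,\lambda)$. Along a subsequence, $\nu^m$ converges weakly to a law $\nu$ on $\Gamma$ whose marginal on $t$ is $\prod_i\mu_i$. At profile $t$, draw $(x,p,\lambda)$ from the conditional law of $\nu$ given $t$. This stays in $\Gamma$ for almost every $t$. At the remaining profiles, use the welfare-maximizing allocation of least norm, zero payments and $\lambda=(1,\dots,1)$.

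\emph{Passing (\ref{eq:gain}) to the limit.} Fix a bidder. Let $(t,x,p)$ and $(\tilde t,\tilde x,\tilde p)$ be independent samples of his type, quantity and payment, with $t=(V,B)$ and $\tilde t=(\tilde V,\tilde B)$. Let $r$ be any one of
\[
(\tilde B-B)^+,\qquad \tilde p,\qquad (\tilde V(\tilde x)-B)^+ .
\]
For every continuous $h(t,\tilde t)\ge0$, inequality (\ref{eq:gain}) gives, under $\nu^m$,
\[
\E\Bigl[h(t,\tilde t)\Bigl(V(\tilde x)-\tilde p-V(x)+p-\frac{\Vb}{B}\,r\Bigr)\Bigr]\le0 .
\]
The integrand is continuous and bounded, so the same holds under $\nu$. Let $u(t)$ be the expected utility of type $t$ from reporting truthfully. Writing $\E_{\tilde t}$ for the expectation over the outcome of the report $\tilde t$, put
\[
G(t,\tilde t)=\E_{\tilde t}[V(\tilde x)-\tilde p]-\frac{\Vb}{B}\min_r\E_{\tilde t}\,r .
\]
As $h$ was arbitrary, $G(t,\tilde t)\le u(t)$ for almost every pair $(t,\tilde t)$.

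The function $G$ is Lipschitz in $t$, uniformly in $\tilde t$. So $U(t)=\operatorname{ess\,sup}_{\tilde t}G(t,\tilde t)$ is Lipschitz, and $U\le u$ almost everywhere by Fubini's theorem. Using a countable dense set of types $t$, we find one null set of reports $\tilde t$ outside which $G(t,\tilde t)\le U(t)$ for all $t$. Hence there is a set $T'_i$ of probability one such that $G(t,\tilde t)\le u(t)$ for all $t,\tilde t\in T_i'$.

\emph{Deterring inflated budgets.} We modify the payments of each report $\tilde t$. When the bidder's weight is below $1$, he still pays $\tilde B$. When it equals $1$, he pays $\min\{\tilde B,\tilde V(\tilde x)\}$ with an independent probability $\gamma(\tilde t)$, and $0$ otherwise. By part (b), we can choose $\gamma(\tilde t)\in[0,1]$ measurably so that his expected payment is unchanged. All outcomes remain in $\Gamma$, and $u$ and $G$ are unchanged.

Suppose that $\tilde t$ is affordable for $t$. If $\tilde B\le B$, the first choice of $r$ is zero. Otherwise the weight must equal $1$ almost surely. Then either $\gamma(\tilde t)=0$ and $\E_{\tilde t}\,\tilde p=0$, or $\gamma(\tilde t)>0$ and affordability forces $\tilde V(\tilde x)\le B$ almost surely. In every case $\min_r\E_{\tilde t}\,r=0$. For $t,\tilde t\in T_i'$, the expected utility of the misreport is therefore $G(t,\tilde t)\le u(t)$.
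\end{proof}

\end{document}
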